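# By How Much Does Cokriging Outperform Kriging?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Cai showed that the relative efficiency of kriging to cokriging tends to $1-r^2/2$ for a bivariate exponential model observed without error on the line. We obtain the asymptotic efficiency for any number of variables in any dimension, on periodic designs with or without measurement error and on scattered designs with it. The cross-spectra need no parametric form and no high-frequency limit, and the coherence may be perfect. For Matérn models the limits are explicit. For noisy data we give a necessary and sufficient condition for cokriging to bring no asymptotic gain.

*Key words and phrases:* Cokriging, coherence, infill asymptotics, measurement error, screening effect.

Zhang and Cai (2015) asked why the advantage of cokriging is often hard to observe, and measured it in one example. Two processes on the line have covariances $\sigma_{ij}e^{-\alpha|x|}$ and correlation $r$. The auxiliary process $Y_2$ is observed at the nonzero multiples of $1/n$ in $[-1,1]$, and the primary process $Y_1$ at the nonzero multiples of $2/n$. Write $v_n$ and $v_n^\circ$ for the cokriging and kriging variances of $Y_1(0)$. Using the Markov property and the proportionality of the covariances, they proved that
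$$\lim_{n\to\infty} v_n/v_n^\circ=1-r^2/2. \tag{1}$$

For one variable, the kriging variance on an infinite lattice has a spectral formula (Stein, 1999). Stein (2002) showed that distant lattice sites are asymptotically unnecessary if the spectral density decays algebraically and does not vary too quickly. Le Gratiet and Garnier (2015) studied the average error for noisy random designs.

For several variables, Bachoc et al. (2022) extended Zhang and Cai's results on equivalent measures, and Kleiber (2017) related coherence to the prediction of one process from another. Lim and Wu (2022) compared the two predictors under specified covariance and sampling conditions. Chen, Fan and Wang (2026) bounded the gain for finite designs, mainly under separable models. Ashton and Sollich (2012) derived an approximation to the average error for separable models with noise. These works leave the following questions open:

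- What replaces (1) when the field is neither Markov nor separable and its cross-spectra have no special form?
- Do smoothness and high-frequency coherence always determine the limit on a given design?
- What is the limit when the data contain measurement error, and exactly when is it 1?

Our main result, (3) and (4) below, answers the first question. We use it to find the limit for every bivariate Matérn model on Zhang and Cai's design, in any dimension; see (11)–(13). The answer to the second question turns out to be no. The third is answered in (15)–(17).

Let $Y=(Y_1,\dots,Y_p)'$ be a stationary Gaussian field on $\mathbb R^d$ with mean 0 and
$$C_{ij}(x)=\operatorname{Cov}\{Y_i(s+x),Y_j(s)\}=(2\pi)^{-d}\int e^{i\omega'x}F_{ij}(\omega)\,d\omega .$$
The data lie in a bounded set $D\supset[-r_0,r_0]^d$, where $r_0>0$, and we predict $Y_1(0)$. The letter $c$ denotes positive constants that do not depend on $n$. We use two conditions on the field.

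**(A)** $C$ is infinitely differentiable away from 0. For all $K\ge d$ and $\epsilon>0$, $|x|^d\|\partial_1^KC(x)\|$ is bounded on $|x|\ge\epsilon$.

**(B)** For some $\nu>0$ and $\beta=\nu+d/2$, we have $c^{-1}(1+|\omega|)^{-2\beta}\le F_{11}(\omega)\le c|\omega|^{-2\beta}$.

Condition (A) holds for multivariate Matérn, Cauchy and powered exponential covariances, and it allows anisotropy and asymmetry. Condition (B) concerns the primary variable only.

A periodic design is given by fixed pairs $(j_a,x_a)\in\{1,\dots,p\}\times\mathbb R^d$, $a=1,\dots,q$, with $j_1=1$, and a mesh $\delta=\delta_n\to0$. Put
$$Z_a(k)=Y_{j_a}\{\delta(k+x_a)\}+\varepsilon_a(k),\qquad k\in\mathbb Z^d .$$
We observe $Z_a(k)$ when its site is in $D$. The errors are $N(0,\tau_{j_a}^2)$, independent of each other and of $Y$. Their variances are bounded, may depend on $n$ and may be zero.

Write $\langle\cdot\rangle$ for the average over $\theta\in[-\pi,\pi]^d$. Then $\operatorname{Cov}\{Z(k),Z(0)\}=\langle e^{ik'\theta}G\rangle$, where the spectral density $G$ is
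$$G_{ab}(\theta)=\delta^{-d}\sum_{l\in\mathbb Z^d}e^{i(\theta+2\pi l)'(x_a-x_b)}F_{j_aj_b}\Big(\frac{\theta+2\pi l}{\delta}\Big)+\tau_{j_a}^21_{\{a=b\}}. \tag{2}$$
Let $G_0$ be the column given by the first term of (2) with $j_b=1$ and $x_b=0$. The cokriging variance on the whole infinite lattice is
$$v_n^\infty=C_{11}(0)-\langle G_0^*G^{-1}G_0\rangle .$$
Our last condition allows $G$ to degenerate at any polynomial rate.

**(C)** For some $M>0$ and all large $n$, $G(\theta)\ge\delta^MI$ for almost all $\theta$.

This holds for every $F$ if each $\tau_j^2$ is at least a power of $\delta$. It holds without error if the pairs $(j_a,x_a\bmod\mathbb Z^d)$ are distinct and $F(\omega)\ge|\omega|^{-M'}I$ for some $M'$ and all large $\omega$. To see this, keep finitely many terms $l\ne0$ in (2) and use the linear independence of distinct characters.

We can now state the main result. *Assume (A), (B) and (C), and let $x_a\notin\mathbb Z^d$ whenever $j_a=1$. Put $h=\max\{\delta,(\tau_1^2\delta^d)^{1/(2\beta)}\}$. Then*
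$$v_n^\circ\asymp h^{2\nu}\qquad\text{and}\qquad v_n=C_{11}(0)-\langle G_0^*G^{-1}G_0\rangle+o(v_n^\circ). \tag{3}$$
The result applies to $Y_1$ alone as well. Hence $v_n/v_n^\circ$ differs by $o(1)$ from the ratio of the two spectral formulas, whether or not that ratio converges.

In Zhang and Cai's design the origin is a lattice site whose observations are withheld. This is covered by a companion statement. *Assume (A) and (C), put $Q=\langle G^{-1}\rangle$, and suppose $G(\theta)^{-1}\le cQ$ almost everywhere. For any $J\subset\{1,\dots,q\}$,*
$$\operatorname{Cov}\{Z_J(0)\mid\text{all other data in }D\}=\{1+o(1)\}\,(Q_{JJ})^{-1}, \tag{4}$$
*in the sense that the ratio of the two quadratic forms tends to 1 uniformly.*

Neither (A) nor (C) can be dropped from (3). Take $D=[-1,1]$, and let $C_{11}$ be $e^{-|x|}$ times a smooth correlation function supported in $[-1,1]$. Set $Y_2(s)=\int Y_1(s+3+x)\,\chi(dx)$, where $\chi$ is either the point mass at 0 or an inverse Gaussian law. Use the pairs $(1,1/2)$ and $(2,0)$, with $\tau_1=1$ and $\tau_2=0$. For the point mass, (B) and (C) hold, since $\det G\ge c\delta$ and $\operatorname{tr}G\le c/\delta$. For the inverse Gaussian law, whose density is a Schwartz function, (A) and (B) hold.

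In both examples the auxiliary data are independent of $Y_1$ on $D$, so $v_n=v_n^\circ\asymp\delta^{1/2}$. However, $|\hat\chi(\omega)|$ is positive and nonincreasing in $|\omega|$. Deconvolving $Y_2$ on the infinite lattice gives a predictor whose transfer function is 1 for $|\omega|\le\pi/\delta$ and has modulus at most 1 elsewhere. Thus $v_n^\infty=O(\delta)$, and (3) fails.

To prove (3) and (4), we count dimensions. We will show that, apart from a subspace of relatively small dimension, the data in a cube are almost orthogonal to all distant data. The argument is akin to low-rank proofs of Szegő's theorem (Tyrtyshnikov, 1996) and to the compression of smooth kernels by vanishing moments (Beylkin, Coifman and Rokhlin, 1991).

For each $n$, let $(X(k),U(k))$, $k\in\mathbb Z^d$, be a stationary Gaussian process in $\mathbb R\times\mathbb R^q$ with mean 0. Let $N=N_n\to\infty$ be integers. Write $\Gamma(k)$ for the covariance of $(X(k),U(k))$ with $U(0)$, and $\nabla$ for the forward difference in the first coordinate. *Suppose that*

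(i) *the spectral density of $X$ is bounded uniformly in $n$;*

(ii) *the spectral density of $U$ is at least $N^{-M_1}I$ for some $M_1>0$ and all large $n$;*

(iii) *for all $\epsilon,A>0$ there is a $K$ such that $\sum_{|k|_\infty\ge\epsilon N}\|\nabla^K\Gamma(k)\|^2=O(N^{-A})$.*

*Then*
$$\operatorname{Var}\{X(0)\mid U(k),|k|_\infty\le N\}-\operatorname{Var}\{X(0)\mid U(k),k\in\mathbb Z^d\}\to0. \tag{5}$$

To prove (5), we may take the bound in (i) to be 1. Fix $\epsilon$, choose $K$ in (iii) for $A=2M_1+d+1$, and fix an integer $L>K$. Let $B=\{1,\dots,N\}^d$, and let $O$ consist of the lattice points at distance at least $\epsilon N$ from $B$ in the maximum norm. Write $H_B$, $H_O$ and $H$ for the closed spans of the components of $U(k)$ over $B$, $O$ and $\mathbb Z^d$. Let $\Pi_B$, $\Pi_O$ and $\Pi$ be the orthogonal projections onto them.

Cut each row of $B$ parallel to the first axis into $\lfloor N/L\rfloor$ segments of $L$ points and a remainder. Let $B'$ consist of the first $L-K$ points of each segment, so that $|B'|/|B|\to1-K/L$. Let $\mathcal A$ be the space of $a\in\mathbb R^B$ for which some $\tilde a\in\mathbb R^{B'}$ satisfies
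$$\sum_{k\in B}a_kf(k)=\sum_{k\in B'}\tilde a_k\nabla^Kf(k)\qquad\text{for all }f.$$
The map $\tilde a\mapsto a$ acts on each segment by the same injective matrix. Hence $\dim\mathcal A=|B'|$ and $|\tilde a|\le c|a|$.

Let $\xi=\sum a_kX(k)$ with $a\in\mathcal A$, or $\xi=\sum a_k'U(k)$ with $a\in\mathcal A^q$. By (iii) and the Cauchy–Schwarz inequality,
$$\sum_{l\in O}|\operatorname{Cov}\{\xi,U(l)\}|^2\le c|a|^2N^{d-A}.$$
By (ii), a finite combination of the $U(l)$ with variance 1 has squared coefficient norm at most $N^{M_1}$. Therefore
$$\|\Pi_O\xi\|^2\le\eta^2N^{-M_1}|a|^2,\qquad\text{where }\eta^2=c/N. \tag{6}$$

Let $\mathcal U\subset H_B$ be the space of the $\xi$ of the second kind. By (6) and (ii), $\|\Pi_O\xi\|\le\eta\|\xi\|$ on $\mathcal U$. So $\|\xi+\xi'\|^2\ge(1-\eta)(\|\xi\|^2+\|\xi'\|^2)$ for $\xi\in\mathcal U$ and $\xi'\in H_O$. It follows that the projection of $X(k)$ onto the closed space $\mathcal U+H_O$ has squared norm at most
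$$(1-\eta)^{-1}\{\|\Pi_BX(k)\|^2+\|\Pi_OX(k)\|^2\}.$$
The orthogonal complement $\mathcal R$ of $\mathcal U+H_O$ in $H$ has dimension at most $q(|O^c|-|B'|)$.

By (i), the map $a\mapsto\sum_Ba_kX(k)$ is a contraction. Compose it with the projection onto $\mathcal R$ or $H_O$ and take Hilbert–Schmidt norms. For $H_O$, use (6) and an orthonormal basis of $\mathbb R^B$ that extends one of $\mathcal A$. This gives
$$\sum_{k\in B}\|\Pi_{\mathcal R}X(k)\|^2\le\dim\mathcal R,\qquad\sum_{k\in B}\|\Pi_OX(k)\|^2\le\eta^2|B'|+|B|-|B'|.$$
Consequently,
$$\limsup_n\frac1{|B|}\sum_{k\in B}\{\|\Pi X(k)\|^2-\|\Pi_BX(k)\|^2\}\le q\{(1+2\epsilon)^d-1\}+(q+1)\frac KL .$$
By stationarity, each summand is at least the nonnegative difference in (5), because $B-k\subset[-N,N]^d$. Letting $L\to\infty$ and then $\epsilon\to0$ proves (5).

We now prove (3), starting with the lower bound for $v_n^\circ$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $C$. For any design, let $\mu_j$ put a mass equal to the reciprocal error variance at each observation of $Y_j$. An infinite mass at $s$ means the constraint $u_j(s)=0$ below. The cokriging variance equals
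$$V(\mu)=\sup_{u\in\mathcal H}\{2u_1(0)-\mathcal E_\mu(u)\},\qquad\mathcal E_\mu(u)=\|u\|_{\mathcal H}^2+\sum_j\int u_j^2\,d\mu_j. \tag{7}$$
This standard identity follows by maximizing $2\operatorname{Cov}\{\xi,Y_1(0)\}-\operatorname{Var}\xi$ over the Gaussian variables $\xi$ uncorrelated with the data, and setting $u_j(s)=\operatorname{Cov}\{\xi,Y_j(s)\}$. In particular, $V(\mu)\ge u_1(0)^2/\mathcal E_\mu(u)$.

Apply (7) to $Y_1$ alone, with $u$ a smooth bump of height 1 and width $b\le1$ at the origin. By (B), its squared norm $(2\pi)^{-d}\int|\hat u|^2/F_{11}$ is at most $cb^{-2\nu}$. If $b$ is a small multiple of $\delta$, then $u$ vanishes at all primary sites, so $v_n^\circ\ge c\delta^{2\nu}$. If $h>\delta$, take $b=h$. The data term is then at most $c(h/\delta)^d\tau_1^{-2}=ch^{-2\nu}$. Thus $v_n^\circ\ge ch^{2\nu}$ in all cases.

It remains to show that $v_n^\circ=O(h^{2\nu})$ and $v_n-v_n^\infty=o(h^{2\nu})$. For $y$ in a bounded set, let $w_l(y)$, $l\in\{0,\dots,\lceil\beta\rceil\}^d$, be the tensor-product Lagrange weights for evaluation at 0 from the nodes $l+y$. They are bounded and exact on polynomials of degree $\lceil\beta\rceil$. So the function
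$$\varphi(u)=1-\sum_lw_l(y)e^{iu'(l+y)}$$
satisfies $|\varphi(u)|\le c\min(1,|u|^\beta)$. For any $\varphi$ obeying this bound, filter $Y_1$ by $\varphi(\Delta\omega)$ and sample it on $\Delta\mathbb Z^d$. By (B), the resulting spectral density is
$$\Delta^{-d}\sum_l|\varphi(\theta+2\pi l)|^2F_{11}\{(\theta+2\pi l)/\Delta\}\le c\Delta^{2\nu}. \tag{8}$$
By passing to subsequences, we may assume that $h/\delta$ is bounded or tends to infinity.

Suppose first that $h/\delta$ is bounded, so that $\tau_1^2\le c\delta^{2\nu}$. Take $U=Z$, $N=\lfloor r_0/(3\delta)\rfloor$ and
$$X(k)=\delta^{-\nu}\Big\{Y_1(\delta k)-\sum_lw_l(x_1)Z_1(k+l)\Big\}.$$
Then (8) gives (i), and also $v_n^\circ\le c\delta^{2\nu}$. Condition (C) gives (ii). For $|k|_\infty\ge\epsilon N$ and large $n$, the errors do not contribute to $\nabla^K\Gamma(k)$, and (A) yields $\|\nabla^K\Gamma(k)\|\le c\delta^{K-\nu}|\delta k|^{-d}$. This gives (iii). The sum subtracted in $X(0)$ is observed, so (5) implies $v_n-v_n^\infty=o(\delta^{2\nu})$.

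Suppose next that $h/\delta\to\infty$. In this case we first reduce the data to a coarser lattice. Fix $R\ge1$ and put
$$t=\lfloor h/(R\delta)\rfloor,\qquad\Delta=t\delta\sim h/R,\qquad N=\lfloor r_0/(3\Delta)\rfloor .$$
Since $\tau_1$ is bounded, $h\le c\delta^{d/(2\beta)}$. Every power of $1/\delta$ is therefore bounded by a power of $N$.

Let $\psi$ be smooth and even, with $0\le\psi\le1$, $\psi=1$ on $|u|\le1$ and $\psi=0$ on $|u|\ge3/2$. Let $\tilde Y$ be $Y_1$ filtered by $\psi(\Delta\omega)$. By (B), $\|Y_1(0)-\tilde Y(0)\|\le c(h/R)^\nu$, with $c$ free of $R$.

Let $\Phi$ be the Schwartz function with Fourier transform $\psi(u/2)$, and put $\phi_l=t^{-d}\Phi(l/t)$. By Poisson summation, $\sum_l\phi_le^{il'\theta}=\psi(t\theta/2)$ on $[-\pi,\pi]^d$. Define
$$U(k)=\sum_l\phi_lZ(tk+l)+\zeta(k),\qquad X(k)=h^{-\nu}\Big\{\tilde Y(\Delta k)-\sum_lw_l(x_1/t)U_1(k+l)\Big\}.$$
Here the $\zeta(k)$ are artificial $N(0,\sigma^2I)$ vectors, independent of each other and of everything else, with $\sigma^2=\delta^{M+d+2\nu+1}$. They ensure (ii).

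Both filters are bounded by 1 and equal 1 for $|\Delta\omega|\le1$. So (8) applies to the part of $h^\nu X$ that comes from $Y_1$. The remaining part has spectral density at most $c(\tau_1^2t^{-d}+\sigma^2)\le cR^dh^{2\nu}$. This gives (i).

For (iii), the contribution of $Y$ to an entry of $\Gamma(k)$ is, up to the factor $h^{-\nu}$, a finite sum of integrals $\int C_{ij}\{\Delta(k+y)\}\,\chi(dy)$. Because the filters come from Schwartz functions, these signed measures satisfy $|\chi|\{|y|\ge z\}\le c_A(1+z)^{-A}$ for all $z\ge0$ and $A>0$, uniformly in $n$. For the same reason, the errors contribute $O(h^{-\nu}|k|^{-A})$. Split each integral at $|y|=|k|/2$ and use (A) on the inner part. For $|k|_\infty\ge\epsilon N$ we get
$$\|\nabla^K\Gamma(k)\|\le ch^{-\nu}\big(\Delta^K|\Delta k|^{-d}+|k|^{-A}\big).$$
As $K$ and $A$ can be arbitrarily large, (iii) holds. By (5), using only $|k|_\infty\le N$ in place of all of $U$ increases the prediction variance of $\tilde Y(0)$ by $o(h^{2\nu})$.

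We next compare $U$ with $Z$ on the infinite lattice. The cross-spectral density $\tilde G_0$ of $Z(k)$ and $\tilde Y(\delta k)$ vanishes outside $|t\theta|\le3/2$, and $\psi(t\theta/2)=1$ on that set. Subsampling causes no aliasing, because $\psi(t\theta/2)=0$ for $|t\theta|\ge3$. Hence the variances of $\tilde Y(0)$ explained by $U$ and by $Z$ are, respectively,
$$\langle\tilde G_0^*(G+t^d\sigma^2I)^{-1}\tilde G_0\rangle\qquad\text{and}\qquad\langle\tilde G_0^*G^{-1}\tilde G_0\rangle .$$
By (C), $t^d\sigma^2I\le\delta^{2\nu+1}G$. So the two differ by at most $\delta^{2\nu+1}C_{11}(0)=o(h^{2\nu})$.

Finally, we return to the data in $D$. The best predictor of $\tilde Y(0)$ from $U(k)$, $|k|_\infty\le N$, has squared coefficient norm at most $C_{11}(0)/\sigma^2$, which is bounded by a power of $N$. The sum of $|\phi_l|$ over $|l|_\infty>tN$ is $O(N^{-A})$ for every $A$. Deleting those terms thus changes the predictor by $o(h^\nu)$ in $L^2$. What is left uses only the data in $D$ and the independent $\zeta(k)$. The triangle inequality now gives
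$$\sqrt{v_n^\infty}\le\sqrt{v_n}\le\sqrt{v_n^\infty}+2c(h/R)^\nu+o(h^\nu). \tag{9}$$
The same deletion in $X(0)$, with $R=1$, shows that $v_n\le v_n^\circ=O(h^{2\nu})$. Letting $n\to\infty$ and then $R\to\infty$ in (9) completes the proof of (3).

For (4) we use the dual process of classical interpolation theory (Rozanov, 1967). Let $Z^\sharp$ be $Z$ filtered by $G^{-1}$. It lies in the closed span of $Z$, has spectral density $G^{-1}$, and satisfies $\operatorname{Cov}\{Z^\sharp(k),Z(l)\}=1_{\{k=l\}}I$. For any nonzero vectors $z=z_n$, take
$$X(k)=z'Z^\sharp(k)/(z'Qz)^{1/2},\qquad U=Z,\qquad N=\lfloor r_0/(3\delta)\rfloor .$$
Condition (i) holds because $G^{-1}\le cQ$. Conditions (ii) and (iii) follow from (C) and (A) as before.

Let $Q^D$ be the block corresponding to $Z(0)$ in the inverse covariance matrix of all $Z_a(k)$ with sites in $D$. The projection of $X(0)$ onto these variables has variance $z'Q^Dz/z'Qz$, which tends to 1 by (5). Since $z_n$ is arbitrary, the convergence is uniform in $z$. The left side of (4) is $(Q^D_{JJ})^{-1}$, so (4) follows.

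Next, we extend (1) to the full bivariate Matérn model (Gneiting, Kleiber and Schlather, 2010),
$$F_{ij}(\omega)=A_{ij}(\alpha_{ij}^2+|\omega|^2)^{-\beta_{ij}},\qquad\beta_{ij}=\nu_{ij}+d/2,\qquad A_{11},A_{22}>0.$$
We allow all parameters for which $F\ge0$. Let $\rho\in[-1,1]$ be the limit of the coherence $F_{12}/(F_{11}F_{22})^{1/2}$ as $|\omega|\to\infty$. Fix an integer $m\ge1$. Observe $Y_2$ at the nonzero points of $n^{-1}\mathbb Z^d\cap D$ and $Y_1$ at the nonzero points of $mn^{-1}\mathbb Z^d\cap D$, both without error.

Call the model *exceptional* if
$$\nu_{11}=\nu_{22},\qquad|\rho|=1,\qquad2\alpha_{12}^2=\alpha_{11}^2+\alpha_{22}^2,\qquad\alpha_{11}\ne\alpha_{22}. \tag{10}$$
Such models are valid, by the inequality between arithmetic and geometric means. To state the limits, put
$$g_b(\theta)=\sum_{l\in\mathbb Z^d}|\theta+2\pi l|^{-2b},\qquad\bar f(\theta)=m^{-d}\sum_{l\in\{0,\dots,m-1\}^d}f\Big(\frac{\theta+2\pi l}m\Big).$$
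Let $b_1,b_2>d/2$ and $|\gamma|\le1$, with $|\gamma|<1$ if $b_1=b_2$. With $f=\gamma g_{(b_1+b_2)/2}/g_{b_2}$ and $e=g_{b_1}-f^2g_{b_2}$, define
$$P(b_1,b_2,\gamma)=\begin{pmatrix}\langle1/\bar e\rangle&-\langle\bar f/\bar e\rangle\\-\langle\bar f/\bar e\rangle&\langle\bar f^{\,2}/\bar e\rangle+\langle1/g_{b_2}\rangle\end{pmatrix}.$$

Write $\nu=\nu_{11}$ and $\beta=\beta_{11}$. *If $\nu_{11}=\nu_{22}$ and the model is not exceptional, then*
$$\lim v_n/v_n^\circ=1-\rho^2(1-m^{-2\nu}). \tag{11}$$
*If the model is exceptional, then*
$$\lim v_n/v_n^\circ=m^{-2\nu}\langle1/g_\beta\rangle\Big[P\big(\beta+2,\beta,\sqrt{\beta/(\beta+1)}\big)^{-1}\Big]_{22}<m^{-2\nu}. \tag{12}$$
*If $\nu_{11}\ne\nu_{22}$, then*
$$\lim v_n/v_n^\circ=m^{-2\nu}\langle1/g_\beta\rangle\big[P(\beta_{11},\beta_{22},\rho)^{-1}\big]_{11}. \tag{13}$$

Equation (1) is the case $d=1$, $m=2$, $\nu=1/2$ of (11). The strict inequality in (12) answers our second question. For collocated data, where $m=1$, and equal smoothness, cokriging gains asymptotically if and only if (10) holds. In that case the scale parameters matter, although they do not affect the leading term of $F$ at high frequencies.

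We now prove (11)–(13). We may take $A_{11}=A_{22}=1$. For any constant $c_0$, replacing $Y_1$ by $W=Y_1-c_0Y_2$ does not change the span of the data. Suppose that $F_{WW}\sim a^2|\omega|^{-2b_1}$ with $a>0$, and that the coherence of $W$ and $Y_2$ tends to $\gamma$. Put $b_2=\beta_{22}$ and suppose that $|\gamma|<1$ or $b_1\ne b_2$. We first show that
$$\operatorname{Cov}\big\{\big(a^{-1}n^{b_1-d/2}W(0),\;n^{b_2-d/2}Y_2(0)\big)\mid\text{data}\big\}\to P(b_1,b_2,\gamma)^{-1}. \tag{14}$$

Scale the variables as in (14) and measure distance in units of $1/n$. The spectral density matrix then converges, locally uniformly away from 0, to the matrix with diagonal entries $|\omega|^{-2b_1}$ and $|\omega|^{-2b_2}$ and off-diagonal entry $\gamma|\omega|^{-b_1-b_2}$. Its entries are bounded by multiples of these three powers. One cell of the design contains $W$ at 0 and $Y_2$ at the points $y\in\{0,\dots,m-1\}^d$. By dominated convergence, the scaled matrix $G(\theta)$ has a limit $G^\infty(\theta)$ for $\theta\ne0$.

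We claim that $G\ge cI$ for large $n$. Put $\omega_l=(\theta+2\pi l)/m$. Suppose that $(z_W,(z_y))$ is a null vector of every term $l\ne0$ in the limiting series (2). With $t_l=\sum_yz_ye^{-i\omega_l'y}$, this means
$$\begin{pmatrix}1&\gamma\\\gamma&1\end{pmatrix}\begin{pmatrix}z_W|\omega_l|^{-b_1}\\t_l|\omega_l|^{-b_2}\end{pmatrix}=0\qquad\text{for all }l\ne0.$$
If $|\gamma|<1$, then $z_W=0$. If $|\gamma|=1$, then $|t_l|=|z_W||\omega_l|^{b_2-b_1}$, which forces $z_W=0$ because $t_l$ is periodic in $l$. In both cases all $t_l$ vanish, and so do all $z_y$.

The terms of the series are nonnegative definite and continuous in $\theta$. By compactness, finitely many terms with $l\ne0$ have a positive definite sum on all of $[-\pi,\pi]^d$. The corresponding terms of $G$ converge uniformly, and the claim follows. Hence $Q\to\langle(G^\infty)^{-1}\rangle$, which is positive definite. Both $G^{-1}\le cQ$ and (C) follow, and both are preserved when the scaling is undone. Thus (4) applies.

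To identify the limit, note that the unitary matrix $(m^{-d/2}e^{i\omega_l'y})$, with $y,l\in\{0,\dots,m-1\}^d$, diagonalizes the $Y_2$ block of $G^\infty$. The eigenvalues are $g_{b_2}(\omega_l)$. In this basis the cross block has entries $m^{-d/2}\gamma g_{(b_1+b_2)/2}(\omega_l)$, while the $W$ entry is $\bar g_{b_1}$. So the Schur complement of the $Y_2$ block is $\bar e$, and the regression coefficient of $W$ on the component $y=0$ is $\bar f$. The inverse of the $Y_2$ block has diagonal entries $\overline{1/g_{b_2}}$, whose average is $\langle1/g_{b_2}\rangle$. Block inversion gives $Q_{JJ}\to P$ for the two withheld components, which proves (14).

The same argument for $Y_1$ alone, with $\bar g_\beta=m^{2\nu}g_\beta$, gives
$$n^{2\nu}v_n^\circ\to m^{2\nu}/\langle1/g_\beta\rangle .$$
Taking $W=Y_1$ in (14) now proves (13).

When $\nu_{11}=\nu_{22}$, take $W=Y_1-\rho Y_2$. If $|\rho|<1$, then $b_1=\beta$, $a^2=1-\rho^2$ and $\gamma=0$. The matrix $P$ is diagonal, and $n^{2\nu}v_n\to\{(1-\rho^2)m^{2\nu}+\rho^2\}/\langle1/g_\beta\rangle$. This is (11).

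If $|\rho|=1$, then $\beta_{12}=\beta$ and $A_{12}=\rho$. Put $\eta=2\alpha_{12}^2-\alpha_{11}^2-\alpha_{22}^2$ and $\eta_1=\alpha_{22}^2-\alpha_{12}^2$. Taylor expansion gives
$$F_{WW}=\beta\eta|\omega|^{-2\beta-2}+O(|\omega|^{-2\beta-4}),\qquad F_{W2}=\rho\beta\eta_1|\omega|^{-2\beta-2}+O(|\omega|^{-2\beta-4}).$$
In particular $\eta\ge0$. If $\eta>0$, then $b_1=\beta+1$ and $\gamma=0$. By (14), $W(0)$ has conditional variance $o(n^{-2\nu})$, so $n^{2\nu}v_n\to1/\langle1/g_\beta\rangle$. This is again (11). If $\eta=\eta_1=0$, then $W=0$, and the same limit follows from the kriging of $Y_2$.

The remaining case, $\eta=0\ne\eta_1$, is (10). Here $F_{WW}\sim\beta(\beta+1)\eta_1^2|\omega|^{-2\beta-4}$, so $b_1=\beta+2$ and $\gamma^2=\beta/(\beta+1)$. Thus $n^{2\nu}v_n\to[P^{-1}]_{22}$, which does not depend on the sign of $\gamma$. Moreover,
$$1/[P^{-1}]_{22}=\langle1/g_\beta\rangle+\min_{x\in\mathbb R}\langle(\bar f-x)^2/\bar e\rangle .$$
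The minimum is positive because $|\bar f(\theta)|\to\infty$ as $\theta\to0$. This proves (12).

We turn to measurement error, for which the design need not be periodic. Let the sites of each variable form an arbitrary finite subset of $D$, let each observation have its own positive error variance, and define $\mu_j$ as in (7). Assume (A) and (B). Assume also that $F_{jj}(\omega)\le c(1+|\omega|)^{-2\beta_0}$ for all $j$ and some $\beta_0>d/2$. Put $\ell=n^{-1/(2\beta_0)}$. Cubes below are half-open and parallel to the axes.

**(D)** For every cube $T$ of side $\ell$, $\mu_j(T)\le cn|T|$. There are $\lambda_j\in(0,\infty)$ such that $\mu_j(T_n)/(n|T_n|)\to\lambda_j$ for every $\epsilon>0$ and every sequence of cubes $T_n$ of side $\epsilon\ell$ tending to the origin.

Since $n\ell^d$ grows like a power of $n$, this holds for grids with of order $n$ sites, a limiting density and fixed error variances. By Bernstein's inequality and the Borel–Cantelli lemma, it also holds almost surely for $n$ independent sites drawn from a bounded density that is positive and continuous at 0.

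Put $\Lambda=\operatorname{diag}(\lambda_j)$ and $S=\Lambda^{1/2}F\Lambda^{1/2}$. *Under these assumptions, $v_n^\circ\asymp n^{-\nu/\beta}$ and*
$$v_n=\frac1{(2\pi)^d\lambda_1}\int\big[S(I+nS)^{-1}\big]_{11}\,d\omega+o(v_n^\circ). \tag{15}$$
*Moreover, writing $\bullet$ for the index set $\{2,\dots,p\}$, we have $v_n/v_n^\circ\to1$ if and only if*
$$\lim_{R\to\infty}R^{-d}\int_{|\omega|\le R}\Psi(\omega)\,d\omega=0,\qquad\Psi=\frac{F_{1\bullet}(F_{\bullet\bullet}+F_{11}I)^{-1}F_{\bullet1}}{F_{11}}. \tag{16}$$
*If every $C_{ij}$ is a finite linear combination of Matérn covariances, then both of the following limits exist, and*
$$\lim_{n\to\infty}\frac{v_n}{v_n^\circ}=\lim_{|\omega|\to\infty}\frac{[S(\omega)^\kappa]_{11}}{S_{11}(\omega)^\kappa},\qquad\kappa=\frac d{2\nu+d}. \tag{17}$$

Here $S^\kappa$ is the matrix power. Formula (17) covers every valid $p$-variate Matérn model and every linear model of coregionalization with Matérn components, singular or not. For separable models it agrees with the gain that Ashton and Sollich (2012) predicted from their approximation, and the fractional power in that case is due to them.

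For the bivariate Matérn model, the limit (17) is 1 if $Y_2$ is smoother than $Y_1$, and $(1-\rho^2)^\kappa$ if $Y_2$ is rougher. In the rougher case with $|\rho|=1$, kriging has asymptotic efficiency zero. For Zhang and Cai's exponential model, put $t=\lambda_2\sigma_{22}/(\lambda_1\sigma_{11})$. The formula for the square root of a $2\times2$ matrix turns (17) into
$$\lim v_n/v_n^\circ=\Big\{1-\frac{tr^2}{1+t+2\sqrt{t(1-r^2)}}\Big\}^{1/2}. \tag{18}$$

Table 1 compares (11) with (18) when the two variables have equal variances and equal error variances. For the values shown, measurement error reduces the gain on Zhang and Cai's design and creates a gain on the collocated design. A common error variance gives the same limit however small it is, provided it is fixed and positive.

**Table 1.** Asymptotic relative efficiency of kriging for the exponential model.

| Design | $r=0.2$ | $r=0.5$ | $r=0.9$ | $r=1$ |
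|---|---|---|---|---|
| $m=2$, exact data | 0.980 | 0.875 | 0.595 | 0.500 |
| $m=2$, noisy data | 0.993 | 0.953 | 0.786 | 0.577 |
| $m=1$, exact data | 1 | 1 | 1 | 1 |
| $m=1$, noisy data | 0.995 | 0.966 | 0.847 | 0.707 |

We now prove (15) by comparing the quadratic forms in (7). Put $h=n^{-1/(2\beta)}$ and tile $\mathbb R^d$ by cubes of side $\ell$. Let $|u|_T$ be the Sobolev–Slobodeckij seminorm of order $\beta_0$ on a tile $T$. For $u\in\mathcal H$, the component $u_j$ lies in the reproducing kernel space of $C_{jj}$, with no larger norm. Our bound on $F_{jj}$ therefore gives $\sum_T|u_j|_T^2\le c\|u\|_{\mathcal H}^2$, whatever the cross-covariances are.

Because $\beta_0>d/2$, the space $H^{\beta_0}([0,1]^d)$ embeds compactly in $C([0,1]^d)$. The squares of the functions in its unit ball are thus uniformly bounded and equicontinuous. Fix $\epsilon\in(0,1)$. Rescale a tile to the unit cube, divide it into sufficiently small subcubes, and use (D) and $n\ell^{2\beta_0}=1$. We find an $r_1>0$ such that, for large $n$ and every tile meeting $[-r_1,r_1]^d$,
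$$\Big|\int_Tu_j^2\,d\mu_j-n\lambda_j\int_Tu_j^2\,ds\Big|\le\epsilon\Big(n\int_Tu_j^2\,ds+|u_j|_T^2\Big). \tag{19}$$
Compactness also gives Ehrling's inequality $\sup u^2\le\epsilon|u|_{[0,1]^d}^2+c_\epsilon\int u^2$ on the unit cube. With the first part of (D), this yields on every tile
$$\int_Tu_j^2\,d\mu_j\le c_\epsilon n\int_Tu_j^2\,ds+\epsilon|u_j|_T^2 .$$

Let $B$ be the union of the tiles meeting $[-r_1,r_1]^d$. For $z\ge0$, let $\mathcal L_z$ be the vector of measures with densities $n\lambda_j$ on $B$ and $zn\lambda_j$ off $B$. Sum the last two displays over tiles and rename $\epsilon$. For some $z=z(\epsilon)>1$ we obtain $(1-\epsilon)\mathcal E_{\mathcal L_0}\le\mathcal E_\mu\le(1+\epsilon)\mathcal E_{\mathcal L_z}$. Therefore
$$(1+\epsilon)^{-1}V(\mathcal L_z)\le v_n\le(1-\epsilon)^{-1}V(\mathcal L_0). \tag{20}$$

Now consider the periodic design that observes every $Y_j$ on a common grid, with $\delta=n^{-1/d}$, $x_a=(1/2,\dots,1/2)$ and error variances $1/\lambda_j$. For this design, (19) holds on all tiles for any $\epsilon$ once $n$ is large. Its cokriging variances on $B$ and on $\mathbb R^d$ are thus asymptotic to $V(\mathcal L_0)$ and $V(\mathcal L_1)$. By (3), these are $O(h^{2\nu})$ and differ by $o(h^{2\nu})$.

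The function $z\mapsto V(\mathcal L_z)$ is a supremum of affine functions, so it is convex. Hence
$$V(\mathcal L_z)\ge V(\mathcal L_1)-(z-1)\{V(\mathcal L_0)-V(\mathcal L_1)\}=V(\mathcal L_1)-o(h^{2\nu}).$$
As $\epsilon$ is arbitrary, (20) gives $v_n=V(\mathcal L_1)+o(h^{2\nu})$.

To evaluate $V(\mathcal L_1)$, write $\hat u=F^{1/2}a$ in (7) and use Plancherel's identity. At each frequency we maximize
$$2\operatorname{Re}(F^{1/2}a)_1-a^*(I+nF^{1/2}\Lambda F^{1/2})a .$$
The maximum is $[F(I+n\Lambda F)^{-1}]_{11}=\lambda_1^{-1}[S(I+nS)^{-1}]_{11}$. The same argument applies to $Y_1$ alone, and then (B) gives $v_n^\circ\asymp h^{2\nu}$. This proves (15).

For (16), put $x=nS_{11}$ and
$$y=n\lambda_1F_{1\bullet}\{F_{\bullet\bullet}+(n\Lambda_{\bullet\bullet})^{-1}\}^{-1}F_{\bullet1}\in[0,x].$$
Then $[(I+nS)^{-1}]_{11}=1/(1+x-y)$. Substituting $\omega=u/h$ in (15) gives
$$\frac{v_n^\circ-v_n}{h^{2\nu}}=\frac1{(2\pi)^d\lambda_1}\int\frac{y}{(1+x)(1+x-y)}\,du+o(1).$$
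The integrand is at most $x/(1+x)\le\min(1,c|u|^{-2\beta})$, which is integrable. On any fixed annulus away from 0 we have $F_{11}(u/h)\asymp1/n$, so the integrand is comparable to $\Psi(u/h)$ there. Hence $v_n/v_n^\circ\to1$ if and only if the integral of $\Psi(u/h)$ over each such annulus tends to 0. Since $0\le\Psi\le1$ and $h_{n+1}/h_n\to1$, this is (16).

Finally, we prove (17). For large $|\omega|$, any polynomial in the entries of $S$ is a finite sum of real powers of $|\omega|$ times convergent power series in $|\omega|^{-2}$. It is therefore either eventually zero or asymptotic to a nonzero multiple of a power of $|\omega|$. So every bounded ratio of such polynomials has a limit at infinity.

Define a probability measure $\mathsf p_\omega$ on $[0,\infty)$ by $\int f\,d\mathsf p_\omega=[f(S/S_{11})]_{11}$. These measures have mean 1, so they are tight. For each $z>0$, the transform
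$$\int(1+zx)^{-1}\,\mathsf p_\omega(dx)=[(I+zS/S_{11})^{-1}]_{11}$$
is a bounded ratio of the kind just described. Such transforms determine a measure, so $\mathsf p_\omega$ converges weakly to some $\mathsf p$ as $|\omega|\to\infty$.

Also $nS_{11}(u/h)\to z(u)=c_1|u|^{-2\beta}$ for some $c_1>0$. Dominated convergence in (15), followed by a dilation of $u$, gives
$$(2\pi)^d\lambda_1h^{-2\nu}v_n\to\iint\frac{z(u)x}{1+z(u)x}\,du\,\mathsf p(dx)=\int x^\kappa\,\mathsf p(dx)\int\frac{z(u)}{1+z(u)}\,du .$$
The last factor is the corresponding limit for kriging. Since $\kappa<1$ and the means equal 1, uniform integrability gives $\int x^\kappa\,d\mathsf p=\lim\int x^\kappa\,d\mathsf p_\omega$. This is (17).

In the bivariate case, the transform tends to $1/(1+z)$ if $S_{22}/S_{11}\to0$, and to $1/\{1+z(1-\rho^2)\}$ if $S_{22}/S_{11}\to\infty$. So $\mathsf p$ is the point mass at 1 or at $1-\rho^2$, which gives the two values stated after (17).

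We have not treated scattered designs without measurement error. Nor do (3) and (15) give the exact order of $v_n$ when the efficiency of kriging tends to zero.
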